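# A Square-Root Threshold for Cyclic Inventory Routing with Consistent Routes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jia et al. (2026) solve a distributionally robust cyclic inventory routing problem by nested branch-and-price. Under their consistent policy, each vehicle keeps one route and chooses the periods of a $T$-period cycle in which to drive it. We determine how well this policy can be bounded and approximated as a function of $T$, for fixed positive holding and backorder rates. The linear relaxation of their first-level master problem can underestimate the optimum by a factor $\Omega(\sqrt T/\log T)$. Unless NP has randomized quasi-polynomial algorithms, no algorithm achieves a ratio $T^{1/2-\delta}$, even if its running time may be exponential in $T$ and is otherwise polynomial. Both bounds hold on trees, without vehicle capacities or fixed costs. The exponent is best possible for symmetric metric distances, real order-up-to levels, an unlimited fleet, and no tour-length limit. In that setting, every fractional solution can be rounded at a loss of $O(\sqrt{T\log T})$ while respecting the reformulated capacity and overshoot constraints. Without capacities, this gives an approximation algorithm whose running time is exponential only in $T$.

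## 1. Introduction

Cyclic inventory routing asks for a repeating plan by which a warehouse supplies $N$ retailers. Carriers often want each driver to follow the same route on every working day. Jia et al. (2026) compare three degrees of such regularity in a model with ambiguous demand distributions. The *fixed-interval* policy repeats a route at equal intervals (Sonntag et al. 2023). The *consistent* policy keeps the route but allows any set of execution periods (Hasturk et al. 2024). The *flexible* policy allows a different route in each period.

The consistent policy is the hardest for their algorithm. Its pricing step enumerates subsets of the cycle. On their nonstationary synthetic instances with $T=7$ and at least ten retailers, it reaches the time limit with costlier plans than the fixed-interval policy. They propose faster algorithms and heuristics as future work. This raises two questions: how good is their set-partitioning bound, and what guarantee can any other method offer?

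Known guarantees for related deterministic models are strong. Fukunaga et al. (2014) give constant factors for periodic schedules. For freely varying routes over a finite horizon without capacities, Bosman and Olver (2020) obtain $O(\log\log\min\{N,T\})$, improving on Nagarajan and Shi (2016). Chan et al. (1998) and Diabat et al. (2021) analyze the cost of imposing a fixed partition, which is a different matter from the difficulty of finding the best one. Spliet (2023) shows that exact pricing is strongly NP-hard for several routing problems. For the consistent policy, the general set-covering bound limits the integrality gap to $1+\ln N$ (Chvátal 1979). We know of no earlier lower bound polynomial in $T$ without capacities, and of no upper bound that is sublinear in $T$ and independent of $N$.

Our contributions are the following. Constants may depend on the holding and backorder rates.

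- We construct uncapacitated instances on trees whose first-level relaxation has integrality gap $\Omega(\sqrt T/\log T)$ (Theorem 1).
- We show that changing the formulation cannot remove this loss. Unless NP has randomized quasi-polynomial algorithms, a ratio $T^{1/2-\delta}$ is unattainable in time $2^{T^{O(1)}}$ times a polynomial in the input size (Theorem 2).
- Under Assumptions 1 and 2 below, we round any fractional solution within $O(\sqrt{T\log T})$ (Theorem 3). Without capacities, the same ratio is attainable in time $2^{O(T)}$ times a polynomial (Corollary 1).

Section 2 describes the model, Section 3 gives the lower bounds, and Section 4 gives the rounding. Section 5 concludes. All proofs are in the Appendix.

### 1.1. Notations

We write $[T]=\{1,\dots,T\}$, and $\log$ has base 2. Intervals of periods are cyclic. For a sequence $\mu$, the symbols $\mu[t_1,t_2]$ and $\mu[t_1,t_2)$ denote its sums over the closed and half-open intervals. The binary field is $\mathbb F_2$, and $x_j$ is row $j$ of a matrix $x$.

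## 2. Problem Description

We use the deterministic reformulation of Jia et al. (2026), in the form of their Section 4.1. Costs are measured per cycle, and the unit transportation cost is absorbed into the distances.

### 2.1. Temporal Replenishment

A retailer's demand $\zeta_t\ge0$ has a given bounded support interval, a mean $\mu_t$, and an upper bound on its mean absolute deviation. The ambiguity set $\mathcal P$ contains all joint distributions with these properties. The reformulated chance constraints involve worst-case quantiles $L_t$ and $U_t$. We only need that $0\le L_t\le\mu_t\le U_t$.

A *plan* consists of a nonempty set $R\subseteq[T]$ of replenishment periods and order-up-to levels $s_t\ge0$ for $t\in R$. Consecutive periods $t_1,t_2\in R$ must satisfy the overshoot constraint

$$s_{t_2}-s_{t_1}+L[t_1,t_2)\ge0. \tag{1}$$

The *load* in period $t_2$ is $s_{t_2}-s_{t_1}+U[t_1,t_2)$. If $|R|=1$, these intervals are the whole cycle. Loads are nonnegative by (1), and they sum to $U[1,T]$.

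Fix holding and backorder rates $h,b>0$, and put $\eta=\min\{h,b\}$ and $\bar\eta=\max\{h,b\}$. The inventory cost $g$ of a plan is the sum, over consecutive $t_1,t_2\in R$, of

$$\sup_{\mathbb P\in\mathcal P}\ \mathbb E_{\mathbb P}\sum_{t\in[t_1,t_2)}\Big(h\,(s_{t_1}-\zeta[t_1,t])^++b\,(\zeta[t_1,t]-s_{t_1})^+\Big).$$

### 2.2. Spatial Routing and the Master Problem

A *pattern* $\omega$ describes one vehicle. It has a cluster $G_\omega$ of retailers, a tour of length $\ell_\omega$ through the cluster and the warehouse $0$, and an execution set $D_\omega\subseteq[T]$. Each retailer in the cluster has a plan with $R\subseteq D_\omega$. In each period, the loads total at most $Q$. With fixed vehicle cost $p\ge 0$, the pattern costs

$$c_\omega=p+|D_\omega|\,\ell_\omega+\sum_{i\in G_\omega}g_{i\omega}.$$

The first-level master problem is

$$\min\Big\{\sum_\omega c_\omega q_\omega\ :\ \sum_{\omega:\,i\in G_\omega}q_\omega=1\ \ \forall i\in[N],\quad q_\omega\in\{0,1\}\Big\}.$$

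Its value is $\mathrm{OPT}$. Allowing all finitely supported $q\ge0$ gives the value $\mathrm{LP}$.

**Assumption 1 (Network).** The distances $c_{ij}$ are symmetric and satisfy the triangle inequality. Neither tour length nor fleet size is limited.

**Assumption 2 (Divisible product).** Order-up-to levels may be any nonnegative reals.

Jia et al. use integer levels and allow a tour-length limit. Our lower bounds hold for their model as well, since the constructions use integer levels and need no such limit.

Deleting a retailer from a pattern preserves feasibility and does not raise its cost. Hence the equalities in the master problem may be replaced by covering inequalities.

### 2.3. A Special Case

**Definition 1 (Calendar instance).** In a calendar instance, $p=0$, $Q=\infty$, and distances are those of a weighted tree. Several retailers may share a location. Each retailer has a nonempty *calendar* $A\subseteq[T]$. Its demand is a large integer $\bar\mu$ in the periods of $A$, and zero otherwise.

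Replenishing to level $\bar\mu$ exactly on $A$ satisfies (1) and has zero inventory cost. If some $t\in A$ is not a replenishment period, the inventories at the ends of $t-1$ and $t$ differ by $\bar\mu$. The cost is then at least $\eta\bar\mu$. Call a solution *punctual* if each retailer's calendar lies in the execution set of its vehicle. Every solution of cost below $\eta\bar\mu$ is punctual.

## 3. Lower Bounds

Without capacities, any two vehicles can be merged by uniting their clusters and execution sets. A lower bound must therefore control all $2^T$ execution sets. We first construct calendars that make this possible.

### 3.1. Construction of the Calendars

Let $d$ and $a$ be positive integers. Let $\mathcal C\subseteq\mathbb F_2^d$ be a nonzero linear code of minimum distance at least $2a-1$. Put

$$n=\lceil6\log^2T\rceil,\qquad K=2^n,\qquad m=18nd,$$

and suppose that $2m\le T$. Let $X$ be the set of $d\times n$ matrices whose columns lie in $\mathcal C$. For nonzero $w\in\mathcal C$, the sets $\{x+wv^\top:v\in\mathbb F_2^n\}$ partition $X$ into *lines in direction $w$*, each with $K$ points.

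Make the following independent uniform choices:

- vectors $z_1,\dots,z_{8n}\in\mathbb F_2^n$;
- for each $y\in\mathbb F_2^d$, a set $H(y)$ formed by $d$ draws from $[T]$;
- for each $(j,v)\in[d]\times\mathbb F_2^n$, a set $H'(j,v)$ formed by $2n$ draws from $[T]$.

The maps $H$ and $H'$ are standard random dispersers (Sipser 1988). Rank-one shifts of matrices are familiar from the degree-two short code (Barak et al. 2019).

For $x\in X$ and $S\subseteq[d]$, define the calendar

$$A(x,S)=[m]\ \cup\ \bigcup_{i=1}^{8n}H(xz_i)\ \cup\ \bigcup_{j\in S}H'(j,x_j).$$

An execution set $D$ is *small* if $|D|\le T/2$, and it *reaches* $x$ if $A(x,\emptyset)\subseteq D$. Its *missing set* at $x$ is $M(D,x)=\{j:H'(j,x_j)\not\subseteq D\}$. Thus

$$A(x,S)\subseteq D\iff D\text{ reaches }x\ \text{ and }\ S\cap M(D,x)=\emptyset. \tag{2}$$

**Proposition 1.** *With probability $1-o(1)$ as $T\to\infty$, the following hold.*

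*(i) For every line in direction $w$, some $D$ with $|D|\le2m$ reaches each point $x$ of the line and satisfies $M(D,x)\subseteq\operatorname{supp}(w)$.*

*(ii) Every small $D$ reaches at most $T^n$ points.*

*(iii) Every small $D$ reaches at most $K/T$ points $x$ with $|M(D,x)|<a$.*

The network depends on a set $E$ of branches and a positive integer $\Delta\le|E|$. The warehouse is joined to a hub by an edge of length $\Delta K$. The hub is joined to each branch $e\in E$ by an edge of length $K$. Each branch $e$ is joined to the *sites* $(e,x)$, $x\in X$, by edges of length 1.

A retailer $(e,x,S)$ is located at site $(e,x)$ and has calendar $A(x,S)$. We specify later which retailers are present. Choose $\bar\mu$ so that $\eta\bar\mu>6T|E||X|$.

Let $r$ be a positive integer with $2mr\le T$. In a punctual solution, call a site $(e,x)$ *regular* if at most $r$ vehicles serve its retailers, and each of them has a small execution set $D$ with $|M(D,x)|\ge a$.

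**Proposition 2.** *If property (iii) holds, every punctual solution costs at least*

$$2m\Delta K\cdot(\text{number of vehicles})+2mr\cdot(\text{number of irregular sites}).$$

### 3.2. Integrality Gap

A vehicle can serve a whole line cheaply if it omits one row. A fractional solution can spread these omissions over all rows. An integer solution with few vehicles per site cannot.

**Theorem 1.** *For every sufficiently large $T$, there is a calendar instance with $N=2^{O(\sqrt T\log T)}$ and*

$$\frac{\mathrm{OPT}}{\mathrm{LP}}\ \ge\ \frac1{12}\left\lfloor\sqrt{\frac{T}{72\lceil6\log^2T\rceil}}\right\rfloor=\Omega\!\left(\frac{\sqrt T}{\log T}\right).$$

**Remark 1 (Size of the instances).** Since the gap is at most $1+\ln N$, any such example needs $2^{\Omega(\sqrt T/\log T)}$ retailers. The theorem limits guarantees stated in terms of the cycle length. It does not predict the gap on small benchmark instances. ∎

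### 3.3. Hardness of Approximation

We next encode a label cover problem in the choice of omitted rows. The reduction follows the outline used for set cover by Lund and Yannakakis (1994) and Feige (1998). The additional difficulty is that vehicles may have missing sets other than the intended ones. The next proposition decodes all sufficiently large missing sets.

Fix an integer $C\ge3$. For a large even integer $\Lambda$, put

$$r=\Lambda^C,\quad k=\Lambda^2,\quad \beta=\lceil\log r\rceil+1,\quad a=2\Lambda\beta,\quad d=6rk^4. \tag{3}$$

Let $\mathcal Y$ be a set of at most $2^\Lambda$ *items*. Give each item $y$ sets $M_{y,1},\dots,M_{y,k}$, each formed by $k$ independent uniform draws from $[d]$. A set $S\subseteq[d]$ *blocks* $y$ if it meets all $k$ of these sets.

**Proposition 3.** *With probability $1-o(1)$ as $\Lambda\to\infty$, the following hold.*

*(i) Every $M_{y,i}$ has more than $k-\Lambda$ elements.*

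*(ii) Each $M\subseteq[d]$ with $|M|\ge a$ can be assigned a list $\mathcal L(M)$ of fewer than $2\beta$ items, with this property: for any collection of at most $r$ such sets, some $S$ meets all of them and blocks only items on their lists.*

**Theorem 2.** *Fix $\delta\in(0,1/2)$. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}})$, no algorithm running in time $2^{T^{O(1)}}$ times a polynomial in the input size finds a solution of cost at most $T^{1/2-\delta}\,\mathrm{OPT}$ on all calendar instances with sufficiently large $T$.*

**Remark 2 (The source of the difficulty).** On these instances the flexible optimum is immediate: one vehicle visits, in each period, exactly the retailers with demand. The hardness therefore comes from route consistency.

It does not depend on degenerate demand either. Adding an uncertain term in $[0,\epsilon]$ to every demand changes each plan's cost by at most $\bar\eta T^2\epsilon$, and the constant-level plans remain feasible. ∎

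## 4. Rounding the Master Problem

### 4.1. Retailer Types

We first replace the worst-case expectation by a simpler quantity. Let $\hat\sigma_t$ be the largest mean absolute deviation of $\zeta_t$ attained in $\mathcal P$. For a plan, let $\tau(t)$ be the last replenishment period at or before $t$, and define

$$I_t=s_{\tau(t)}-\mu[\tau(t),t],\qquad \Phi=\sum_{t\in[T]}\big(|I_t|+\hat\sigma[\tau(t),t]\big).$$

**Proposition 4.** *Every plan satisfies $\eta\Phi/5\le g\le\bar\eta\Phi$.*

Given an integer $\kappa\in[T]$, call a plan *light* if $|R|\le\kappa$ and $\Phi\le1$. A retailer is described by $3T$ real numbers $(\mu,L,\hat\sigma)$. If it has a light plan, $O(\kappa\log T)$ bits suffice for our purposes, although (1) couples the levels around the cycle.

**Proposition 5.** *Let $T\ge2$. Under Assumption 2, the data $(\mu,L,\hat\sigma)$ that admit a light plan fall into $T^{O(\kappa)}$ efficiently computable types with the following property. If one retailer has a light plan with periods $R$, then every retailer of the same type has a plan with periods $R$ and $\Phi\le1+10T/\kappa$.*

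### 4.2. The Rounding Guarantee

We sample patterns from a fractional solution and serve each missed retailer by a detour from a covered retailer of the same type. This adapts the redundancy argument of Bosman and Olver (2020, Section 4), with types in place of their levels. Retailers that mostly use patterns with many execution periods get a daily backup tour instead. Capacity is restored by tour partitioning (Haimovich and Rinnooy Kan 1985, Altinkemer and Gavish 1987).

**Theorem 3.** *Let $T\ge2$, and let Assumptions 1 and 2 hold, with arbitrary $p$ and $Q$. A fractional solution of cost $Z$ can be rounded in randomized polynomial time to a solution of expected cost*

$$O\big((\bar\eta/\eta)\sqrt{T\log T}\big)\,Z.$$

*Hence, for fixed $h$ and $b$, the worst-case integrality gap lies between $\Omega(\sqrt T/\log T)$ and $O(\sqrt{T\log T})$.*

**Corollary 1.** *Under the same assumptions, with $Q=\infty$ and fixed $h,b$, there is a randomized $O(\sqrt{T\log T})$-approximation algorithm running in time $2^{O(T)}$ times a polynomial in the input size.*

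## 5. Conclusion

Under Assumptions 1 and 2 and for fixed cost rates, the worst-case integrality gap of the consistent policy is $T^{1/2+o(1)}$. Without capacities, the same exponent is the approximation threshold for algorithms that may enumerate all execution sets, subject to the complexity assumption of Theorem 2. In this sense the relaxation of Jia et al. is weak in the worst case, but cannot be substantially improved within that running time.

A factor of order $\log^{3/2}T$ remains between the two bounds on the gap. We also leave open the exponent in the Euclidean plane and the upper bound under a binding tour-length limit.

## Appendix. Proofs

### A.1. Proof of Proposition 1

Fix a nonzero $v\in\mathbb F_2^n$. By Hoeffding's inequality, the probability that $v^\top z_i=1$ for fewer than a quarter of the indices is at most $e^{-n}$. Hence, with probability at least $1-(2/e)^n$, every pair of distinct vectors is separated by at least a quarter of the $z_i$.

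Each of $H,H'$ uses $\lambda$ draws per argument and has at most $2^\lambda$ arguments, where $\lambda=d$ or $\lambda=2n$. A fixed small $D$ contains the image of a given argument with probability at most $2^{-\lambda}$. The probability that some small $D$ contains the images of $T$ arguments is therefore at most $2^T/T!$. We assume from now on that these failures do not occur.

(i) Along a line in direction $w$, each product $xz_i$ takes at most two values, and each row outside $\operatorname{supp}(w)$ is constant. Let $D$ be the union of $[m]$ and the corresponding images under $H$ and $H'$. Then $|D|\le m+16nd+2nd=2m$.

(ii) The $z_i$ span $\mathbb F_2^n$, so $x$ is determined by $n$ fixed products $xz_i$. On the points reached by $D$, each product takes fewer than $T$ values.

(iii) Let $W$ be the set of vectors $v$ with $H'(j,v)\subseteq D$ for some $j$. Then $|W|<T$. By averaging, we can repeatedly choose a $z_i$ that separates at least a quarter of the pairs in $W$ not yet separated. Since $\frac12T^2(3/4)^{\lfloor5\log T\rfloor}<1$, a set of at most $5\log T$ chosen vectors separates all pairs.

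Suppose that $D$ reaches $x$ and $x'$, that both missing sets have fewer than $a$ elements, and that $xz_i=x'z_i$ for all chosen $z_i$. For $j$ outside the two missing sets, the rows $x_j,x'_j$ lie in $W$ and are not separated, so they are equal. Each column of $x-x'$ is thus a codeword of weight at most $2a-2$, which gives $x=x'$. The number of points in question is therefore at most $T^{5\log T}\le K/T$. ∎

### A.2. Proof of Proposition 2

Every execution set $D$ contains $[m]$. A tour crosses each edge of the subtree joining its sites to the warehouse at least twice. The warehouse edge therefore contributes at least $2m\Delta K$ per vehicle.

Charge each site the $2|D|$ that each of its vehicles pays for the site edge. A site with more than $r$ vehicles receives more than $2mr$. A site served with an execution set that is not small receives more than $T\ge2mr$.

Finally, a vehicle with small $D$ pays at least $2|D|K$ for each branch it enters. Divide this amount among the sites of that branch that it serves with $|M(D,x)|<a$. By Proposition 1(iii), there are at most $K/T$ of them, so each receives at least $T$. Every irregular site has now received at least $2mr$. ∎

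### A.3. Proof of Theorem 1

Take $r=\lfloor\sqrt{T/(72n)}\rfloor$, $d=2r$, $a=1$, $\mathcal C=\mathbb F_2^d$, and $|E|=\Delta=1$. Then $2mr=72nr^2\le T$. Fix choices satisfying Proposition 1. At each site, include the retailers with $|S|\le r$. This gives $N\le2^{d(n+1)}=2^{O(\sqrt T\log T)}$.

For each $j\in[d]$ and each line in the direction of the $j$th unit vector, form a pattern serving all retailers on that line with $j\notin S$. By Proposition 1(i) and (2), it needs at most $2m$ periods and has no inventory cost. Its tour has length $6K$.

Give each such pattern weight $1/r$. Every retailer is covered, because at least $r$ indices lie outside $S$. Hence

$$\mathrm{LP}\le2r\cdot\frac{|X|}K\cdot\frac1r\cdot12mK=24m|X|.$$

In a punctual solution, no site is regular. Otherwise, choose one element from each of its at most $r$ nonempty missing sets. The resulting set $S$ defines a retailer that none of the site's vehicles can serve, by (2). Proposition 2 thus bounds the cost below by $2mr|X|$. A solution that is not punctual costs at least $\eta\bar\mu$, which is larger. Therefore $\mathrm{OPT}/\mathrm{LP}\ge r/12$. ∎

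### A.4. Proof of Proposition 3

**Few repeated draws.** Expose the $qk^2$ draws of a fixed set of $q\le r$ items in order. Given the past, each draw repeats an earlier one with probability at most $rk^2/d=1/(6k^2)$. The probability of at least $\Lambda q$ repeats is at most

$$\binom{qk^2}{\Lambda q}(6k^2)^{-\Lambda q}\le\Big(\frac{\mathrm e}{6\Lambda}\Big)^{\Lambda q}.$$

There are at most $2^{\Lambda q}$ such sets of items. So, with probability $1-o(1)$,

$$\text{any }q\text{ items, }1\le q\le r,\text{ have fewer than }\Lambda q\text{ repeats.} \tag{4}$$

Assume (4). The case $q=1$ gives (i).

**Disjoint sets.** Among the sets $M_{y,i}$ of $q\le r$ items, fewer than $2\Lambda q$ meet another one. Indeed, an element lying in $f\ge2$ sets accounts for at least $f/2$ repeats. Some item therefore has at least $k/2$ sets that meet no other set in the family.

Retain $k/2$ of them, remove that item, and repeat. Thus, for any collection of at most $r$ items, we can retain $k/2$ sets per item so that all retained sets are pairwise disjoint.

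**The lists.** Replace each $M$ by its $a$ smallest elements, and put

$$\mathcal L(M)=\{y:\ |M\cap M_{y,i}|\ge2\Lambda\text{ for some }i\}.$$

If this list contained $2\beta$ items, at least $4\Lambda\beta$ of their draws would fall in a set of size $2\Lambda\beta$. Since $2\beta\le r$, this contradicts (4).

**The set $S$.** Let $P$ be the union of at most $r$ given sets, each of size $a$. If $P$ blocked $r$ items, it would meet $rk/2>ra$ disjoint sets, which is impossible. So $P$ blocks fewer than $r$ items.

Consider the items that are blocked by $P$ and appear on none of the given sets' lists. Retain disjoint sets for them as above. For each such item, independently choose one retained set uniformly at random. Obtain $S$ by deleting the chosen sets from $P$. Then $S$ blocks only listed items.

A given set $M$ is disjoint from $S$ only if the retained sets meeting $M$ cover it and are all chosen. Each contains fewer than $2\Lambda$ elements of $M$, so there must be more than $\beta$ of them. The probability that all are chosen is zero if two belong to one item, and at most $(2/k)^\beta<1/r$ otherwise. By the union bound, some outcome $S$ meets every given set. ∎

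### A.5. Proof of Theorem 2

We use the following consequence of the PCP theorem and parallel repetition (Arora et al. 1998, Raz 1998, Feige 1998), with $\lceil\log\nu\rceil$ repetitions. There is a constant $c_0>0$ such that a 3SAT formula of size $\nu$ can be transformed, in time $2^{O(\log^2\nu)}$, into a $\Delta$-regular bipartite graph $(V,E)$, with a label set for each vertex and a set of accepted label pairs for each edge, so that:

- if the formula is satisfiable, some labeling is accepted on every edge;
- otherwise, no labeling is accepted on more than a fraction $\nu^{-c_0}$ of the edges.

Feige's graph is biregular. Taking copies of the vertices on each side makes it regular without changing the best accepted fraction.

**The instance.** Let the items be the vertex–label pairs. Choose an even $\Lambda=\Theta(\log^2\nu)$ with $|\mathcal Y|\le2^\Lambda$. Use (3) with $C=\lceil4/\delta\rceil$, and set $T=r^2\Lambda^9$. Since $n=O(\log^2\Lambda)$, we have $2mr=216nr^2\Lambda^8\le T$ for large $\nu$.

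Let $\mathcal C$ be the kernel of a uniformly random binary matrix with $d$ columns and $\lceil2a\log d\rceil$ rows. There are at most $d^{2a-2}$ nonzero vectors of weight at most $2a-2$. Each lies in $\mathcal C$ with probability at most $d^{-2a}$. Hence, with probability $1-o(1)$, the code has the required distance and the conclusions of Propositions 1 and 3 hold. Assume this event.

The matrix has $O(\Lambda\log^2\Lambda)<k-\Lambda$ rows, so its columns indexed by any $M_{y,i}$ are linearly dependent. Thus each $M_{y,i}$ contains the support of a nonzero codeword $w_{y,i}$.

Use the edges of the graph as branches. Include retailer $(e,x,S)$ unless $S$ blocks both items of some accepted pair of $e$. There are at most $|E|2^{d(n+1)}$ retailers, and the instance is built in time $2^{\Lambda^{O(1)}}$.

**Satisfiable formulas.** Fix a labeling accepted on all edges. For each vertex $u$, let $y$ be its selected item. For each $i\in[k]$ and each line in direction $w_{y,i}$, use one vehicle with the execution set of Proposition 1(i). It visits the sites $(e,x)$ with $e$ incident to $u$ and $x$ on the line. Its tour has length $6\Delta K$.

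For a retailer $(e,x,S)$, the set $S$ fails to block one of the two selected items of $e$. So it avoids some $M_{y,i}$ of that item. By (2), the corresponding vehicle through $x$ serves the retailer at zero inventory cost. Therefore

$$\mathrm{OPT}\le|V|\,k\,\frac{|X|}K\cdot12m\Delta K=24mk|E||X|.$$

**Unsatisfiable formulas.** Suppose that some solution costs at most $mr|E||X|$. It is punctual. By Proposition 2, at least half of the sites are regular, and there are at most $r|V||X|/(4K)$ vehicles.

For $x\in X$, let $\mathcal L_x$ be the union of the lists $\mathcal L(M(D,x))$ over all vehicles whose set $D$ is small, reaches $x$, and has $|M(D,x)|\ge a$. By Proposition 1(ii) and the inequality $r\beta\le K$,

$$\frac1{|X|}\sum_x|\mathcal L_x|\le\frac{r|V|}{4K}\cdot T^n\cdot2\beta\le T^n|V|. \tag{5}$$

At a regular site $(e,x)$, Proposition 3 gives a set $S$ that meets the missing sets of all its vehicles and blocks only items of $\mathcal L_x$. By (2), none of these vehicles could serve $(e,x,S)$, so this triple is not a retailer. Hence $S$ blocks both items of an accepted pair of $e$, and both lie in $\mathcal L_x$.

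Choose $(e,x)$ uniformly at random. By (5) and the regularity of the graph, the endpoints of $e$ together have at most $2T^n$ listed labels in expectation. By Markov's inequality, with probability at least $1/4$ the site is regular and its endpoints together have at most $8T^n$ listed labels.

Given $x$, label each vertex independently and uniformly from its labels in $\mathcal L_x$, or arbitrarily if it has none. The expected fraction of accepted edges is at least

$$\frac14\cdot\frac1{16T^{2n}}=2^{-O((\log\log\nu)^3)}>\nu^{-c_0}$$

for large $\nu$. This is a contradiction, so $\mathrm{OPT}>mr|E||X|$.

**The ratio.** The two bounds differ by the factor $r/(24k)=\Lambda^{C-2}/24$. Since $T=\Lambda^{2C+9}$ and $C\ge4/\delta$, this exceeds $T^{1/2-\delta}$ for large $\nu$. Also, $T$ is polylogarithmic in $\nu$. An algorithm as in the theorem would therefore decide 3SAT with bounded error in quasi-polynomial time. ∎

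### A.6. Proof of Proposition 4

The inventory at the end of period $t$ is $I_t-Y_t$, where $Y_t=\zeta[\tau(t),t]-\mu[\tau(t),t]$. The upper bound follows from $\mathbb E|Y_t|\le\hat\sigma[\tau(t),t]$.

For the lower bound, let $\zeta^*_t$ attain $\hat\sigma_t$. Toss one fair coin for all periods. On heads, set $\zeta_t=\max\{\zeta_t^*,\mu_t\}$, and on tails set $\zeta_t=\min\{\zeta_t^*,\mu_t\}$. This distribution has means $\mu_t$ and mean absolute deviations $\hat\sigma_t/2$, so it lies in $\mathcal P$.

All deviations have the same sign, which gives $\mathbb E|Y_t|=\hat\sigma[\tau(t),t]/2$. Hence

$$\mathbb E|I_t-Y_t|\ge\max\Big\{|I_t|,\ \tfrac12\hat\sigma[\tau(t),t]-|I_t|\Big\}\ge\tfrac15\big(|I_t|+\hat\sigma[\tau(t),t]\big),$$

where the last step averages the two terms with weights $3/5$ and $2/5$. Multiply by $\eta$ and sum over $t$. ∎

### A.7. Proof of Proposition 5

Consider a light plan. For $t\notin R$, we have $\mu_t=I_{t-1}-I_t$. Therefore

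$$\sum_{t\notin R}\mu_t\le2,\qquad\sum_t\hat\sigma_t\le1. \tag{6}$$

In particular, $B=\{t:\mu_t>2\}$ is contained in $R$. Obtain $\tilde\mu$ and $\tilde L$ from $\mu$ and $L$ by setting the entries in $B$ to zero. Each has total at most $2\kappa+2$.

Put $\tilde s_t=s_t-\mu_t\mathbf 1_{t\in B}$. Then $I_t=\tilde s_{\tau(t)}-\tilde\mu[\tau(t),t]$ and $-1\le\tilde s_t\le3$. Constraint (1) becomes

$$\tilde s_{t_2}-\tilde s_{t_1}+\tilde L[t_1,t_2)+\xi(t_1,t_2)\ge0, \tag{7}$$

where $\xi(t_1,t_2)=\mu_{t_2}\mathbf 1_{t_2\in B}-(\mu_{t_1}-L_{t_1})\mathbf 1_{t_1\in B}$.

Whatever the set $R\supseteq B$, this term is either zero or one of at most $3\kappa$ numbers. These are $\mu_t$, $L_t-\mu_t$, and $\mu_{t^+}+L_t-\mu_t$, where $t\in B$ and $t^+$ is its cyclic successor in $B$.

**The types.** The type of a retailer records:

1. the set $B$;
2. the prefix sums of $\tilde\mu$, $\tilde L$, and $\hat\sigma$, rounded down to multiples of $1/\kappa$;
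3. the numbers just listed, clipped to $[-2\kappa-9,\,6]$ and rounded down to multiples of $1/\kappa^2$.

Removing $R$ splits $[T]$ into at most $\kappa+1$ stretches. By (6), each sequence in item 2 has total mass at most 2 on these stretches. Its rounded prefix sums thus change in at most $\kappa+(2\kappa+\kappa+1)$ periods, and they have $O(\kappa^2)$ possible values. Each number in item 3 has $O(\kappa^3)$ possible values. Hence there are $T^{O(\kappa)}$ types.

**Transferring a plan.** Let primes denote another retailer of the same type. A sum over a cyclic interval is a signed sum of at most three prefix sums. So interval sums of $\tilde\mu$, $\tilde L$, and $\hat\sigma$ differ from their primed versions by at most $3/\kappa$.

For consecutive periods of the light plan, (7) gives $\xi\ge-2\kappa-8$. Moreover, (7) remains true with $\xi$ replaced by $\min\{\xi,6\}$. The clipped values of $\xi$ and $\xi'$ differ by less than $1/\kappa^2$. So $\xi'$ was not clipped from below, and $\xi'\ge\min\{\xi,6\}-1/\kappa^2$.

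Set $s'_t=\tilde s_t+\mu'_t\mathbf 1_{t\in B}$, which is nonnegative. For distinct $u,t\in R$, summing (7) over the at most $\kappa$ consecutive pairs from $u$ to $t$ gives

$$s'_t-s'_u+L'[u,t)\ge-4/\kappa.$$

Now define

$$s''_t=\max\Big\{s'_t,\ \max_{u\in R\setminus\{t\}}\big(s'_u-L'[u,t)\big)\Big\}.$$

Then $0\le s''_t-s'_t\le4/\kappa$. For consecutive $t_1,t_2$, each term defining $s''_{t_1}$, decreased by $L'[t_1,t_2)$, is at most a term defining $s''_{t_2}$. Hence $s''$ satisfies (1).

In each period, the mean inventory has changed by at most $7/\kappa$, and the deviation term by at most $3/\kappa$. The new plan therefore has $\Phi\le1+10T/\kappa$. ∎

### A.8. Proof of Theorem 3

Let $q$ be a fractional solution of cost $Z$. If $Z=0$, the patterns in its support form a cover of cost zero, so assume $Z>0$. Note that $p\le Z$. Put $\kappa=\lceil\sqrt{T/\log T}\rceil$.

**Two tours.** In a metric, a minimum spanning tree on a terminal set costs at most twice the value of the undirected cut relaxation of the Steiner tree problem (Goemans and Bertsimas 1993). If weighted tours through the warehouse cover each terminal with weight at least one, half of their weighted edge vector is feasible for that relaxation. Doubling the spanning tree thus gives one tour of at most twice their weighted length.

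In particular, there is a *master tour* through all retailers of length at most $2Z$. Call a retailer *frequent* if patterns with $|D_\omega|>\kappa$ carry at least half of its weight. Doubling the weights of these patterns gives a *daily tour* through the frequent retailers of length at most $4Z/\kappa$. Its execution set is $[T]$.

**Sampling.** Put

$$\theta_i=4\sum_{\omega:\,i\in G_\omega}q_\omega\Phi_{i\omega}+\frac Z{N\eta}.$$

By Proposition 4, $\sum_i\theta_i\le21Z/\eta$. A pattern containing $i$ is *suitable* for $i$ if $\Phi_{i\omega}\le\theta_i$ and, when $i$ is not frequent, $|D_\omega|\le\kappa$. By Markov's inequality, suitable patterns carry weight at least $1/4$.

Divide the data of each retailer $i$ that is not frequent by $\theta_i$. Its suitable plans then become light, so Proposition 5 assigns it a type. Let $J=T^{O(\kappa)}$ bound the number of types, and put $\gamma=4\ln(4TJ+2T^2)$.

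Sample each pattern independently with probability $\min\{1,\gamma q_\omega\}$. Assign each retailer to a sampled suitable pattern if there is one, and call it *missed* otherwise. Each retailer is missed with probability at most $e^{-\gamma/4}$. The sampled patterns, restricted to their assigned retailers, are feasible and have expected cost at most $\gamma Z$.

**Serving the missed retailers.** As auxiliary tours, take the daily tour and a second copy of the tour and execution set of each sampled pattern. Their expected fixed and travel cost is at most $(1+4T/\kappa+\gamma)Z$. Missed frequent retailers are assigned to the daily tour.

For each type, list the warehouse and then the retailers of that type in the order of the master tour. Consider a maximal run of missed retailers in this list. Its predecessor is either the warehouse or a retailer assigned to a sampled pattern. Insert a detour from the predecessor through the run and back, into the daily tour in the first case and into the copy of that pattern in the second.

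The detour is at most twice as long as the sum of the distances from each retailer of the run to the preceding entry of the list. Each list is no longer than the master tour. The detours therefore have expected total length at most $4Je^{-\gamma/4}Z$, and each is driven at most $T$ times.

A missed retailer on the daily tour uses any of its suitable plans. On another auxiliary tour, it uses the plan that Proposition 5 transfers from the predecessor of its run. By Proposition 4, the inventory cost of all missed retailers is at most

$$\bar\eta\,(1+10T/\kappa)\sum_i\theta_i\le21(\bar\eta/\eta)(1+10T/\kappa)Z.$$

Shortcut each auxiliary tour so that it visits only its own missed retailers.

**Restoring capacity.** Put $u_i=U^i[1,T]/Q$. Under any plan, each load of retailer $i$ lies between $0$ and $Qu_i$. Every pattern satisfies $\sum_{i\in G_\omega}u_i\le|D_\omega|$, and $2c_{0i}\le\ell_\omega$ for $i\in G_\omega$. Hence

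$$\sum_iu_i(p+2c_{0i})\le\sum_\omega q_\omega|D_\omega|(p+\ell_\omega)\le TZ. \tag{8}$$

For each auxiliary tour, lay its retailers along the real line, in order, as intervals of lengths $u_i$. Mark those whose interval meets a uniformly shifted copy of the integers. A missed retailer $i$ is marked with conditional probability at most $u_i$.

Serve each marked retailer alone with one of its suitable plans, which respects capacity. Cut the tour at the marked retailers and give each remaining piece its own vehicle. Each piece has $\sum u_i\le1$, so it is feasible.

A marked retailer adds at most two vehicles and $4c_{0i}$ units of tour length. It therefore adds at most $2T(p+2c_{0i})$ to the cost. By (8), the expected total increase is at most $2T^2e^{-\gamma/4}Z$.

**Total cost.** By the choice of $\gamma$, the detours and cuts together cost at most $Z$ in expectation. The expected cost of the solution is thus at most

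$$\Big(2\gamma+2+\frac{4T}\kappa+21\frac{\bar\eta}\eta\Big(1+\frac{10T}\kappa\Big)\Big)Z.$$

Both $\gamma=O(\kappa\log T)$ and $T/\kappa$ are $O(\sqrt{T\log T})$. The lower bound on the gap is Theorem 1. ∎

### A.9. Proof of Corollary 1

By Theorem 3, it suffices to find a fractional solution of cost $O(\mathrm{LP})$. Replace every inventory cost by $\bar\eta\Phi$. By Proposition 4, this increases costs by at most a constant factor. Let $Z^*$ be the value of the resulting relaxation in covering form.

For each nonempty $D$, let $g_i(D)$ be the least modified cost of a plan with $R\subseteq D$. For fixed $R$, minimizing $\Phi$ subject to (1) is a linear program. So all these values can be computed in the stated time.

We use the prize-collecting Steiner tree algorithm of Goemans and Williamson (1995), with the guarantee stated by Chudak et al. (2004). Given nonnegative edge costs and prizes $\pi'$, it finds in polynomial time a rooted tree $F$ such that, for every rooted tree $F'$,

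$$c(F)+2\pi'(\text{vertices outside }F)\le2\big(c(F')+\pi'(\text{vertices outside }F')\big).$$

Equivalently, $\frac12c(F)-\pi'(F)\le c(F')-\pi'(F')$.

Given dual prices $\pi\ge0$, run this algorithm for each $D$, with edge costs $|D|c_{ij}$ and prizes $(\pi_i-g_i(D))^+$. Double the tree and shortcut it to the retailers with positive prize. If any pattern with execution set $D$ has negative reduced cost, the inequality shows that the resulting pattern $\omega$ satisfies $\pi(G_\omega)>c_\omega/4$.

We finish with the approximate separation argument of Jain et al. (2003). For a trial value $Z'$, apply the ellipsoid method to the system

$$\pi\ge0,\qquad\sum_i\pi_i\ge Z',\qquad\pi(G_\omega)\le c_\omega/4\quad\forall\omega.$$

If $Z'>Z^*$, weak duality implies that every point satisfying the first two conditions admits a pattern of negative reduced cost. Our procedure then finds a violated inequality. The method therefore proves infeasibility using polynomially many patterns. By linear programming duality, these patterns support a fractional cover of cost at most $4Z'$. A binary search over $Z'$ gives a fractional solution of cost $O(Z^*)=O(\mathrm{LP})$. ∎
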